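\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\df}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Incremental Stabilization of Stochastic Hamiltonian Systems]{Incremental Stabilization of Fully Actuated Stochastic Hamiltonian Systems with Locally Lipschitz Diffusion and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

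\begin{abstract}
A stochastic control system is incrementally stable when solutions driven by the same noise and the same input approach each other. We construct static state feedback laws that enforce this property for fully actuated stochastic Hamiltonian systems with jumps. The inertia may depend on the configuration, and the diffusion and jump terms may be any locally Lipschitz functions of configuration and momentum. For external inputs with a prescribed bound, no growth condition is needed: in position--velocity coordinates, the closed loop is incrementally input-to-state stable in all moments from the first up to a prescribed order, with any exponential rate and any positive linear input gain. In a metric scaled by the rate, the overshoot is bounded by an absolute constant. For unrestricted additive inputs, the same performance is achievable at every rate if and only if the input enters the velocity equation through a constant matrix and the velocity jump is Lipschitz on every set on which the configuration is bounded. The diffusion plays no role in this criterion. A spring pendulum illustrates the results.
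\end{abstract}

\maketitle

\section{Introduction}

Incremental stability asks that the solutions of a system forget their initial conditions, whether or not they settle at an equilibrium \cite{Angeli,LS}. For stochastic control systems, its moment version is the hypothesis under which finite bisimilar abstractions are constructed in \cite{ZEMAL}. It is therefore useful to know when feedback can enforce it.

Much is known about verifying such properties. The results of \cite{PTS} for Brownian noise and of \cite{HC} for L\'evy noise compare solutions driven by different noise paths, and bound their distance up to a residual. Controllers with guarantees of this type, including for Lagrangian systems, are designed in \cite{TC}. For a common Brownian motion, contraction criteria are available in general norms \cite{Aminzare} and on manifolds \cite{Wu}. Koo, Lee and Shim \cite{KLS} recently characterized moment contraction of strongly complete diffusions in a given Finsler distance, and derived an incremental input-to-state estimate. These criteria test a given system in a given distance; they leave open whether a suitable feedback exists.

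On the synthesis side, backstepping yields incremental stability for deterministic systems \cite{ZT} and stability of an equilibrium for stochastic ones \cite{DK,MNGPT}. The closest result to ours, and to our knowledge the strongest available for the present problem, is due to Jagtap and Zamani \cite[Theorem 3.2 and Corollary 3.3]{JZ}. They render fully actuated stochastic Hamiltonian systems with jumps incrementally input-to-state stable in the $k$th moment, $k\ge2$. Their diffusion and jump terms must be globally Lipschitz and independent of the momentum. They also require the map $(q,p)\mapsto M^{-1}(q)p$ to be globally Lipschitz, and this forces the inertia matrix $M$ to be constant (Remark \ref{rem:constant}).

The aim of this paper is to remove these restrictions, and to identify what cannot be removed. Theorem \ref{thm:main} allows variable inertia and locally Lipschitz, momentum-dependent noise of arbitrary growth. It covers all moments $1\le k\le m$ with one controller, for any given $m$, and assigns the decay rate and the input gain. If the external input has a prescribed bound, nothing else is assumed. If it is unrestricted, two conditions are needed, one on the input channel and one on the jumps. Both hold in the setting of \cite{JZ}. Theorem \ref{thm:converse} shows that both are necessary for our estimate to be achievable at every rate by static feedback.

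The proof builds on several known ideas. The change of coordinates is the usual backstepping one \cite{ZT,JZ}. Absorbing an It\^o term by a Lyapunov function with degenerate Hessian is the idea behind the quartic functions of \cite{DK}. The link between diagonal dominance and contraction in the maximum norm is classical; see \cite{DJB}. Weighting a distance by a Lyapunov function is familiar from ergodic theory \cite{HMS}. Here we pair a diagonally dominant feedback of arbitrary growth with a smoothed maximum norm that is flat wherever the feedback cannot decrease it. A weight depending on the time left until a terminal instant then handles the jumps.

Section \ref{sec:systems} gives the definitions and a Lyapunov criterion. Section \ref{sec:design} contains the design, Section \ref{sec:converse} the converse, and Section \ref{sec:case} an example.

\section{Stochastic Control Systems}\label{sec:systems}

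\subsection{Notations}
We write $|\cdot|$ for the maximum norm of a vector and for the induced norm of a matrix. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector $Y$ and an event $E$, we put $\|Y\|_{L^k}=(\EE|Y|^k)^{1/k}$ and $\EE[Y;E]=\EE[Y\mathbf 1_E]$. Finally, $s_+=\max\{s,0\}$ and $s\wedge t=\min\{s,t\}$.

\subsection{Stochastic control systems}
Fix a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions. It carries a finite-dimensional $(\mathcal F_t)$-Brownian motion $W$ and finitely many $(\mathcal F_t)$-Poisson processes $P^i$ with rates $\lambda_i>0$, all independent. Put $\lambda=\sum_i\lambda_i$. We consider systems
\begin{equation}\label{eq:general}
\mathrm d\xi=F(\xi,\upsilon)\df t+\sigma(\xi)\df W_t+\rho(\xi)\df P_t,\qquad F(x,u)=F_0(x)+F_1(x)u,
\end{equation}
where $F_0,F_1,\sigma,\rho$ are locally Lipschitz. Jump coefficients are evaluated at left limits, and $\rho_i$ is the $i$th column of $\rho$.

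An \emph{input} is a progressively measurable process with locally bounded paths. For $U\in(0,\infty]$, let $\UU_U$ be the set of inputs with $|\upsilon(t)|\le U$ for all $t$. Thus $\UU_\infty$ contains all inputs. Each input $\upsilon$ and $\mathcal F_0$-measurable initial state $a$ determine a unique solution $\xi_{a\upsilon}$ up to an explosion time. The system is \emph{forward complete} on $\UU_U$ if this time is almost surely infinite for all $a$ and all $\upsilon\in\UU_U$. Two solutions that are compared are always driven by the same $W$ and $P$.

\subsection{Incremental stability for stochastic control systems}
Following \cite{JZ}, a system is called $\delta_\exists$-ISS-M$_k$ if, for some metric $\dd$ and some functions $\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K_\infty$, all its solutions satisfy
\begin{equation}\label{eq:iss}
\EE\big[\dd(\xi_{a\upsilon}(t),\xi_{a'\upsilon'}(t))^k\big]\le\beta\big(\EE[\dd(a,a')^k],t\big)+\hat\gamma\Big(\EE\big[\esssup_{s\ge0}\|\upsilon(s)-\upsilon'(s)\|^k\big]\Big).
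\end{equation}
We work with a stronger, quantitative property.

\begin{definition}
Let $k\ge1$ and $C,\kappa,\gamma>0$. The system satisfies the \emph{$(C,\kappa,\gamma)$-estimate} in the $k$th moment, for the metric $\dd$ and on $\UU_U$, if it is forward complete on $\UU_U$ and
\begin{equation}\label{eq:estimate}
\|\dd(\xi_{a\upsilon}(t),\xi_{a'\upsilon'}(t))\|_{L^k}\le Ce^{-\kappa t}\|\dd(a,a')\|_{L^k}+\gamma\esssup_{0\le s\le t}\|\upsilon(s)-\upsilon'(s)\|_{L^k}
\end{equation}
for all $t\ge0$, all initial states $a,a'$, and all $\upsilon,\upsilon'\in\UU_U$.
\end{definition}

Inequality \eqref{eq:estimate} implies \eqref{eq:iss} with $\beta(y,t)=2^{k-1}C^ke^{-k\kappa t}y$ and $\hat\gamma(y)=2^{k-1}\gamma^ky$. We shall obtain it from Lyapunov functions on finite time intervals. The generator of a pair of solutions is $\LL=\LL_c+\LL_J$, where
\begin{align*}
\LL_cV&=\partial_xV\cdot F(x,u)+\partial_{x'}V\cdot F(x',u')+\frac12\Tr\left(\begin{bmatrix}\sigma(x)\\ \sigma(x')\end{bmatrix}^{T}\partial^2_{(x,x')}V\begin{bmatrix}\sigma(x)\\ \sigma(x')\end{bmatrix}\right),\\
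\LL_JV&=\sum_i\lambda_i\big(V(t,x+\rho_i(x),x'+\rho_i(x'))-V(t,x,x')\big).
\end{align*}

\begin{theorem}\label{thm:lyap}
Let \eqref{eq:general} be forward complete on $\UU_U$, and let $m>1$ and $T>0$. Let $V(t,x,x')\ge0$ be continuous, and of class $C^{1,2}$ on each closed interval of a finite partition of $[0,T]$. Let $\alpha$ and $\nu\ge0$ be integrable on $[0,T]$. Suppose that
\begin{equation}\label{eq:lyap}
(\partial_t+\LL)V\le-m\alpha(t)V+m\nu(t)|u-u'|V^{1-1/m}
\end{equation}
for all but finitely many $t$, all $x,x'$, and all $|u|,|u'|\le U$. Then, for $k\in[1,m]$ and $\upsilon,\upsilon'\in\UU_U$, the process $V[t]=V(t,\xi_{a\upsilon}(t),\xi_{a'\upsilon'}(t))$ satisfies
\[
\big\|V[T]^{1/m}\big\|_{L^k}\le e^{-\int_0^T\alpha}\big\|V[0]^{1/m}\big\|_{L^k}+\int_0^Te^{-\int_t^T\alpha}\,\nu(t)\|\upsilon(t)-\upsilon'(t)\|_{L^k}\df t .
\]
\end{theorem}

\begin{proof}
Assume that the right side is finite. For $\epsilon>0$ put
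\[
Z_t=\big(e^{m\int_0^t\alpha}V[t]+\epsilon\big)^{k/m},\qquad\tilde\nu(t)=e^{\int_0^t\alpha}\nu(t).
\]
For a concave $C^2$ function $\Phi$ one has $\LL\Phi(V)\le\Phi'(V)\LL V$. Since $k\le m$, It\^o's formula and \eqref{eq:lyap} show that $Z_t$ is at most
\[
Z_0+k\int_0^t\tilde\nu\,|\upsilon-\upsilon'|\,Z^{1-1/k}\df s
\]
plus a local martingale starting at zero. Choose stopping times $\theta_j\uparrow\infty$ that reduce this local martingale and keep $Z\le j$ before $\theta_j$. Then $y(t)=\EE Z_{t\wedge\theta_j}$ is bounded, and H\"older's inequality gives
\[
y(t)\le\bar y(t):=y(0)+k\int_0^t\tilde\nu\,\|\upsilon-\upsilon'\|_{L^k}\,y^{1-1/k}\df s .
\]
Hence $(\bar y^{1/k})'\le\tilde\nu\|\upsilon-\upsilon'\|_{L^k}$ almost everywhere. Integrate over $[0,T]$, let $j\to\infty$ using Fatou's lemma, and then let $\epsilon\to0$.
\end{proof}

\section{Backstepping Design Procedure}\label{sec:design}

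Let $H(q,p)=\frac12p^TM^{-1}(q)p+\Xi(q)$, with $q,p\in\R^n$. We study the system
\begin{equation}\label{eq:ham}
\Sigma:\ \left\{\begin{aligned}
\mathrm dq&=M^{-1}(q)p\df t,\\
\mathrm dp&=\big(\eta(q,p)+G(q)\upsilon\big)\df t+\sigma(q,p)\df W_t+\rho(q,p)\df P_t,
\end{aligned}\right.
\end{equation}
where $\eta$ is the sum of $-\partial_qH$ and a damping term. The following assumptions are in force throughout. The matrix $M(q)$ is symmetric positive definite and has locally Lipschitz first derivatives. The maps $\eta,G,\sigma,\rho$ are locally Lipschitz. The square matrix $G(q)$ is invertible for every $q$.

\begin{remark}\label{rem:constant}
In \cite{JZ}, $\sigma$ and $\rho$ are globally Lipschitz functions of $q$ alone, and it is assumed that
\[
\|M^{-1}(q)p-M^{-1}(q')p'\|\le L_1\|q-q'\|+L_2\|p-p'\|\quad\text{for all }q,q',p,p'.
\]
Taking $p=p'$ shows that the linear map $M^{-1}(q)-M^{-1}(q')$ has bounded range. So that assumption holds only for constant $M$.
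\end{remark}

Let $v=M^{-1}(q)p$ be the velocity. We use feedback laws
\begin{equation}\label{eq:feedback}
\upsilon=G^{-1}(q)M(q)\big(K(q,v)+\Gamma(q)\hat\upsilon\big),
\end{equation}
where $K$ is a locally Lipschitz map to be designed and $\hat\upsilon$ is the external input. The matrix $\Gamma(q)$ is given, locally Lipschitz, and invertible for every $q$. The choice $\Gamma=M^{-1}$ makes $\hat\upsilon$ a force, as in \cite{JZ}. The choice $\Gamma=I_n$ makes it an acceleration.

Since $q$ is continuous and of finite variation, the product rule gives the closed loop
\begin{equation}\label{eq:velocity}
\begin{aligned}
\mathrm dq&=v\df t,\\
\mathrm dv&=\big(f(q,v)+K(q,v)+\Gamma(q)\hat\upsilon\big)\df t+S(q,v)\df W_t+R(q,v)\df P_t .
\end{aligned}
\end{equation}
Its coefficients are locally Lipschitz and are given by
\begin{gather*}
f=M^{-1}\Big(\eta(q,Mv)-\sum_jv_j(\partial_{q_j}M)v\Big),\\
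S=M^{-1}\sigma(q,Mv),\qquad R=M^{-1}\rho(q,Mv).
\end{gather*}
For unrestricted inputs we need the following condition on the jumps:
\begin{equation}\label{eq:J}
R\text{ is Lipschitz on }Q\times\R^n\text{ for every bounded }Q\subset\R^n.\tag{J}
\end{equation}
The Lipschitz constant may grow arbitrarily fast with $Q$. In particular, \eqref{eq:J} holds whenever $\rho$ is affine in $p$, or independent of it.

For $\kappa\ge1$, define a complete metric on the phase space by
\[
\dd_\kappa\big((q,p),(q',p')\big)=\max\big\{|q-q'|,\ \kappa^{-1}|v-v'|\big\},
\]
and introduce the backstepping coordinates
\[
z=2q+\frac{v}{3\kappa},\qquad x=(q,z)\in\R^{2n}.
\]
A \emph{gain} is a smooth, even, positive function $g$ that is nondecreasing on $[0,\infty)$. Every nondecreasing function on $[0,\infty)$ is majorized by some gain. Given a gain, put $\varphi(s)=sg(s)$ and
\begin{equation}\label{eq:B}
B_i(x)=\sum_{j=1}^{2n}\Big(\varphi\big(z_i+\tfrac14x_j\big)+\varphi\big(z_i-\tfrac14x_j\big)\Big),\qquad i=1,\dots,n.
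\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $m\ge3$, $\kappa\ge1$, $\gamma>0$ and $U\in(0,\infty]$. Assume that either
\begin{enumerate}
\item[(a)] $U<\infty$, or
\item[(b)] $U=\infty$, $\Gamma$ is constant, and \eqref{eq:J} holds.
\end{enumerate}
Then there is a nondecreasing function $g_0$ with the following property. For every gain $g$ with $g\ge g_0$ on $[0,\infty)$, the system $\Sigma$ under the feedback
\begin{equation}\label{eq:law}
\upsilon=G^{-1}(q)M(q)\big(-3\kappa B(x)+\Gamma(q)\hat\upsilon\big)
\end{equation}
satisfies the $(75,\kappa,\gamma)$-estimate for the metric $\dd_\kappa$ and inputs $\hat\upsilon\in\UU_U$, in every moment $k\in[1,m]$.
\end{theorem}

The constant $75$ has not been optimized. The proof uses two lemmas. The first expresses the diagonal dominance of $B$.

\begin{lemma}\label{lem:B}
Put $\mu(r)=g(r/4)/8$. If $x\ne x'$ and $|z_i-z_i'|\ge|x-x'|/2$, then
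\[
\sgn(z_i-z_i')\big(B_i(x)-B_i(x')\big)\ge\mu\big(\max\{|x|,|x'|\}\big)\,|x-x'|.
\]
Moreover, $z\cdot B(x)\ge\mu(|x|)\|z\|^2$ for all $x$.
\end{lemma}

\begin{proof}
For $s\ne s'$ we have
\[
\frac{\varphi(s)-\varphi(s')}{s-s'}\ge\frac12\,g\big(\max\{|s|,|s'|\}\big).
\]
Indeed, by symmetry and oddness we may assume $s\ge|s'|$. If $s'\ge0$, then $\varphi(s)-\varphi(s')\ge(s-s')g(s)$. If $s'<0$, then $\varphi(s)-\varphi(s')\ge sg(s)\ge(s-s')g(s)/2$.

From $x'$ to $x$, each argument of $\varphi$ in \eqref{eq:B} changes by at least $|x-x'|/4$ in the direction $\sgn(z_i-z_i')$. So all terms contribute with the same sign. One of these arguments has modulus at least $\max\{|x|,|x'|\}/4$ at $x$ or at $x'$, and that term alone gives the first claim.

For the second claim, apply the first with $x'$ obtained from $x$ by setting $z_i$ to zero. Then $B_i(x')=0$, because $\varphi$ is odd, and so $z_iB_i(x)\ge\mu(|x|)z_i^2$.
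\end{proof}

The second lemma concerns a smoothed maximum norm of Luxemburg type. Let $\chi(s)=(2|s|-1)_+^3$. For $y=(y^q,y^z)\in\R^n\times\R^n$ define
\[
N(y)=\inf\Big\{s>0:\sum_{j=1}^{2n}\chi(y_j/s)\le1\Big\},\qquad N_0(y)=N(y^q,0).
\]
The unit ball of $N$ is convex and symmetric, and lies between the cubes of radii $1/2$ and $1$. Hence $N$ is a norm, $|y|\le N(y)\le2|y|$, and $N_0\le N$. For $y\ne0$ put
\[
\omega(y)=\big(2|y^z|/N(y)-1\big)_+\in[0,1].
\]
For functions of $y$, the symbols $\partial_q$ and $\partial_z$ denote derivatives in $y^q$ and $y^z$.

\begin{lemma}\label{lem:N}
Let $m\ge3$. The functions $N^m$ and $N_0^m$ are of class $C^2$. There is $c=c(n,m)$ such that the following hold for $y\ne0$.
\begin{enumerate}
\item[(i)] The derivative $\partial_jN$ vanishes unless $|y_j|>N/2$, in which case it has the sign of $y_j$. Also, $\omega^2/(2n)\le\sum_i|\partial_{z_i}N|\le\min\{2,6n\omega^2\}$.
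\item[(ii)] $N^m-N_0^m\le c\omega N^m$, \ $|\partial_zN^m|\le c\omega N^{m-1}$, \ and $|\partial_z^2N^m|\le c\omega N^{m-2}$.
\item[(iii)] For both $\tilde N=N$ and $\tilde N=N_0$,
\[
\partial_q\tilde N^m\cdot\big(\tfrac12y^z-y^q\big)\le-\tfrac m2\tilde N^m+c\omega N^m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bar y=y/N(y)$, so that $\sum_j\chi(\bar y_j)=1$, and let $D=\sum_j\chi'(\bar y_j)\bar y_j$. Since $\chi(s)\le s\chi'(s)\le6$ on $[-1,1]$, we have $1\le D\le12n$. By the implicit function theorem, $N$ is $C^2$ away from the origin, and
\begin{equation}\label{eq:gradN}
\partial_jN=\chi'(\bar y_j)/D .
\end{equation}
By homogeneity, $N^m$ is $C^2$ everywhere, and therefore so is $N_0^m$. Part (i) follows from \eqref{eq:gradN}, from $\max_i|\chi'(\bar y_i^z)|=6\omega^2$, and from the fact that $N$ is $2$-Lipschitz for the maximum norm.

Convexity of $N$ gives
\begin{equation}\label{eq:NN0}
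N-N_0\le\partial_zN\cdot y^z\le6n\omega^2N .
\end{equation}
This and (i) prove the first two bounds in (ii). For the third, differentiate \eqref{eq:gradN}:
\[
\partial_l\partial_{z_i}N=\chi''(\bar y^z_i)\,(\partial_l\bar y_i^z)/D+\chi'(\bar y_i^z)\,\partial_l(1/D).
\]
Here $|\chi''(\bar y_i^z)|\le24\omega$ and $|\chi'(\bar y_i^z)|\le6\omega$. The other factors are bounded on the compact set $\{N=1\}$. Homogeneity now gives the third bound.

For (iii), suppose that $\partial_{q_j}\tilde N^m\ne0$. By (i), this derivative has the sign of $y_j^q$, and $|y_j^q|>N_0/2$. By \eqref{eq:NN0},
\[
|y_j^z|\le\tfrac12(1+\omega)N\le\tfrac12N_0+4n\omega N\le|y_j^q|+4n\omega N .
\]
Summing over $j$, the left side of (iii) is at most $-\frac12\partial_q\tilde N^m\cdot y^q+c\omega N^m$. Euler's identity and (ii) give $\partial_q\tilde N^m\cdot y^q\ge m\tilde N^m-c\omega N^m$. The claim follows after enlarging $c$.
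\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the coordinates $x=(q,z)$, the closed loop is
\begin{equation}\label{eq:closed}
\begin{aligned}
\mathrm dq&=6\kappa\big(\tfrac12z-q\big)\df t,\\
\mathrm dz&=\big(\bar f(x)-B(x)+\bar\Gamma(q)\hat\upsilon\big)\df t+\bar S(x)\df W_t+\bar R(x)\df P_t,
\end{aligned}
\end{equation}
where $\bar f=2v+f/(3\kappa)$ and $(\bar\Gamma,\bar S,\bar R)=(\Gamma,S,R)/(3\kappa)$. We write $u,u'$ for values of the external inputs.

The symbol $\Lambda(\cdot)$ denotes a nondecreasing function with values in $[1,\infty)$, which may be enlarged from line to line. It may depend on the system and on $m,\kappa,\gamma,U$. It never depends on $g$, on $t$, or on the horizon $T$ introduced below. We shall impose three lower bounds on $\mu$, each by a nondecreasing function independent of $g$ and $T$. If $\mu_0$ is their maximum, the theorem holds with $g_0(s)=8\mu_0(4s)$.

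\smallskip
\emph{Step 1: forward completeness.}
Young's inequality gives
\[
24\kappa\|q\|^2\,q\cdot(\tfrac12z-q)\le3\kappa\|z\|^4 .
\]
Together with Lemma \ref{lem:B}, this yields
\[
\LL_c\big(\|q\|^4+\|z\|^4\big)\le\Lambda(|x|)(1+|u|)\|z\|^2-4\mu(|x|)\|z\|^4 .
\]
Our first requirement is $\mu\ge\Lambda^2$, which bounds the right side by $(1+|u|)^2$. Localize so that the initial state and $\int(1+|\hat\upsilon|)^2\df t$ are bounded. It\^o's formula and Markov's inequality then show that the equation without jumps does not explode. There are finitely many jumps on bounded time intervals, so restarting at each jump proves forward completeness.

\smallskip
\emph{Step 2: the Lyapunov function.}
For two states $x,x'$, put
\[
y=x-x',\qquad r=\max\{|x|,|x'|\},\qquad r_q=\max\{|q|,|q'|\}.
\]
Let $r_*=r$ in case (a) and $r_*=r_q$ in case (b). In either case there is a nondecreasing function $L\ge0$ such that
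\begin{equation}\label{eq:L}
|\bar R_i(x)-\bar R_i(x')|\le L(r_*)|y|\quad\text{for all }i.
\end{equation}
Set $\Theta(s)=2\lambda(1+2L(s))^m$ and $\gamma_0=\gamma/26$. Choose a smooth function $\ell(q,q')\ge1$ with
\begin{equation}\label{eq:ell}
\ell\ge\Theta(\max\{1,r_q\}),\qquad\ell\ge\big(4|\bar\Gamma(q)|/\gamma_0\big)^m .
\end{equation}
Fix $T>0$, and for $t\in[0,T]$ define
\[
\tau=\min\{1,T-t\},\qquad w(t,q,q')=(1+\tau\ell^2)^{-1/2}.
\]
Then $0<w\le1$, and $w=1$ at $t=T$. For $t\notin\{T-1,T\}$,
\begin{equation}\label{eq:w}
w\ell\le\tau^{-1/2},\qquad w^{-1}+|\partial_tw|+|\partial_{(q,q')}w|\le\Lambda(r).
\end{equation}
Let $h(z)=\|z\|^4/(1+\|z\|^4)$. Take $\varepsilon=1/(2+2\lambda)$ in case (a) and $\varepsilon=0$ in case (b). Define $V=V_1V_2$, where
\[
V_1=(1-w)N_0(y)^m+wN(y)^m,\qquad V_2=1+\varepsilon\big(h(z)+h(z')\big).
\]
Then
\begin{equation}\label{eq:sandwich}
\max\{N_0^m,wN^m\}\le V_1\le N^m,\qquad1\le V_2\le2 .
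\end{equation}
We shall verify \eqref{eq:lyap}. Both of its sides vanish when $y=0$, so assume $y\ne0$.

\smallskip
\emph{Step 3: drift and diffusion of $V_1$.}
The variation of $w$ contributes
\[
(\partial_tw+\partial_qw\cdot v+\partial_{q'}w\cdot v')(N^m-N_0^m)\le\Lambda(r)\omega N^m,
\]
by \eqref{eq:w} and Lemma \ref{lem:N}(ii). By Lemma \ref{lem:N}(iii), the drift of $y^q$ contributes at most $-3m\kappa V_1+\Lambda(r)\omega N^m$.

The differences $\bar f(x)-\bar f(x')$, $\bar S(x)-\bar S(x')$ and $(\bar\Gamma(q)-\bar\Gamma(q'))u'$ have norm at most $\Lambda(r)|y|$. For the last one, we use $|u'|\le U$ in case (a) and the constancy of $\Gamma$ in case (b). By Lemma \ref{lem:N}(ii), the corresponding drift terms and the It\^o term contribute at most $\Lambda(r)\omega N^m$.

If $\partial_{z_i}N\ne0$, then $|y_i^z|>|y|/2$, so Lemma \ref{lem:B} applies. By Lemma \ref{lem:N}(i) and \eqref{eq:w}, the feedback therefore contributes
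\[
-w\,\partial_zN^m\cdot\big(B(x)-B(x')\big)\le-\frac{mw}{4n}\mu(r)\omega^2N^m\le-\frac{\mu(r)}{\Lambda(r)}\omega^2N^m .
\]
The remaining term is $w\,\partial_zN^m\cdot\bar\Gamma(q)(u-u')$. By Lemma \ref{lem:N}(i) and \eqref{eq:sandwich}, it is at most
\[
2mw^{1/m}|\bar\Gamma(q)|\,|u-u'|\,V_1^{1-1/m}.
\]
By \eqref{eq:ell} and \eqref{eq:w}, $4w^{1/m}|\bar\Gamma(q)|\le\gamma_0(w\ell)^{1/m}\le\gamma_0\tau^{-1/2}$. Altogether,
\begin{equation}\label{eq:V1}
\begin{aligned}
(\partial_t+\LL_c)V_1\le{}&-3m\kappa V_1+\Big(\Lambda(r)\omega-\frac{\mu(r)}{\Lambda(r)}\omega^2\Big)N^m\\
&+\frac m2\gamma_0\tau^{-1/2}|u-u'|V_1^{1-1/m}.
\end{aligned}
\end{equation}

\smallskip
\emph{Step 4: drift and diffusion of $V_2$.}
Consider case (a). We have $\partial_zh=4\|z\|^2z/(1+\|z\|^4)^2$, and the first two derivatives of $h$ are bounded by a constant times $\|z\|^2$. Since $|u|\le U$, Lemma \ref{lem:B} gives
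\[
\LL_ch(z)\le\Lambda(|x|)\|z\|^2-\frac{\mu(|x|)}{\Lambda(|x|)}\|z\|^4 .
\]
Our second requirement, needed only in this case, is $\mu\ge\Lambda^3+\Lambda\Theta/\varepsilon$. It gives $\LL_ch(z)\le1-\varepsilon^{-1}\Theta(|x|)\|z\|^4$.

Put $\Pi=\Theta(|x|)\|z\|^4+\Theta(|x'|)\|z'\|^4$ in case (a), and $\Pi=0$ in case (b). In both cases,
\begin{equation}\label{eq:V2}
\LL_cV_2\le1-\Pi,\qquad\Theta(r_*)\le\ell+\Pi .
\end{equation}
The second inequality follows from \eqref{eq:ell} if $r_*\le\max\{1,r_q\}$. Otherwise we are in case (a), and $r=|x|=|z|>1$ or $r=|x'|=|z'|>1$. Then $\Theta(r)\le\Pi$.

The product rule for $\LL_c(V_1V_2)$ also contains the covariation term
\[
\varepsilon w\big(\partial_zh(z)^T\bar S(x)+\partial_zh(z')^T\bar S(x')\big)\big(\bar S(x)-\bar S(x')\big)^T\partial_zN^m .
\]
By Lemma \ref{lem:N}(ii), it is at most $\Lambda(r)\omega N^m$.

\smallskip
\emph{Step 5: jumps.}
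A jump changes neither $w$ nor $N_0$. Mark values after a jump by a plus sign. By \eqref{eq:L}, $N^+\le(1+2L(r_*))N$. Thus
\[
V^+-V=V_2^+(V_1^+-V_1)+(V_2^+-V_2)V_1\le2w(1+2L(r_*))^mN^m+2\varepsilon V_1 .
\]
Summing with the rates $\lambda_i$ and using \eqref{eq:V2}, we get $\LL_JV\le(\ell+\Pi)wN^m+V_1$. Moreover,
\[
\ell wN^m=\ell wN_0^m+\ell w(N^m-N_0^m)\le\tau^{-1/2}V_1+\Lambda(r)\omega N^m .
\]
Therefore
\begin{equation}\label{eq:jump}
\LL_JV\le(1+\Pi+\tau^{-1/2})V_1+\Lambda(r)\omega N^m .
\end{equation}

\smallskip
\emph{Step 6: conclusion.}
Combine \eqref{eq:V1}, \eqref{eq:V2}, the covariation term and \eqref{eq:jump}. The two terms containing $\Pi$ cancel, and we obtain
\begin{align*}
(\partial_t+\LL)V\le{}&(-3m\kappa+2+\tau^{-1/2})V+\Big(\Lambda(r)\omega-\frac{\mu(r)}{\Lambda(r)}\omega^2\Big)N^m\\
&+m\gamma_0\tau^{-1/2}|u-u'|V^{1-1/m},
\end{align*}
with $\Lambda(r)\ge1/w$. Our third requirement is $\mu\ge\Lambda^4$. Maximizing over $\omega$ then bounds the coefficient of $N^m$ by $\Lambda^3/(4\mu)\le w$. So the middle term is at most $V$. Since $2m\kappa\ge4$, inequality \eqref{eq:lyap} holds with
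\[
\alpha=\kappa-\frac{\tau^{-1/2}-1}{m},\qquad\nu=\gamma_0\tau^{-1/2}.
\]
Because $\int_0^T(\tau^{-1/2}-1)\df t\le1$, we have
\[
\int_t^T\alpha\ge\kappa(T-t)-\frac13,\qquad\int_0^Te^{-\kappa(T-t)}\tau^{-1/2}\df t\le2 .
\]
The definition of $z$ gives $\dd_\kappa/9\le|y|\le7\dd_\kappa/3$. Hence $V^{1/m}\ge\dd_\kappa/9$ at time $T$, where $w=1$, and $V^{1/m}\le2^{1/3}\cdot14\,\dd_\kappa/3$ at time $0$.

Theorem \ref{thm:lyap} now gives \eqref{eq:estimate} at time $T$, with overshoot $42(2e)^{1/3}<75$ and input gain $18e^{1/3}\gamma_0<\gamma$. The feedback does not depend on $T$, so the estimate holds at all times.
\end{proof}

\begin{corollary}\label{cor:iss}
For every system $\Sigma$ and every $k\ge1$, the following hold.
\begin{enumerate}
\item[(i)] Some static feedback, with $\hat\upsilon$ entering through a saturation of any prescribed finite level, makes $\Sigma$ $\delta_\exists$-ISS-M$_k$ for all inputs.
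\item[(ii)] If \eqref{eq:J} holds, no saturation is needed for an acceleration input. If in addition $M$ is constant, none is needed for a force input.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=\max\{3,k\}$. Part (i) follows from case (a), because componentwise saturation is $1$-Lipschitz. Part (ii) is case (b) with $\Gamma=I_n$ or $\Gamma=M^{-1}$.
\end{proof}

By Remark \ref{rem:constant}, the last assertion covers every system treated in \cite{JZ}, with the same input channel.

\begin{remark}
The law \eqref{eq:law} does not cancel $\eta$. The proof uses $f,S,R$ only through bounds on their size and Lipschitz constants on bounded sets and, in case (b), through the constants in \eqref{eq:J}. One controller therefore serves all systems that share these bounds, the jump rates, and the matrices $M,G,\Gamma$. The price is a gain that may grow quickly. If these bounds and those for $\Gamma$ grow polynomially, then $\ell$ and every $\Lambda$ can be chosen of polynomial growth, and $g(s)=c(1+s^2)^j$ works for large enough $c$ and $j$.
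\end{remark}

\section{Necessary Conditions for Unrestricted Inputs}\label{sec:converse}

We now show that the hypotheses in case (b) are not an artifact of the design. Call a pair $(C,\kappa)$ with $C,\kappa\ge1$ \emph{achievable} if some feedback \eqref{eq:feedback}, with locally Lipschitz $K$, makes $\Sigma$ forward complete on $\UU_\infty$ and yields \eqref{eq:estimate} for $k=2$ and $\dd=\dd_\kappa$ whenever the two external inputs are equal.

\begin{theorem}\label{thm:converse}
If some pair is achievable, then $\Gamma$ is constant. If there is a sequence of achievable pairs $(C_j,\kappa_j)$ with $C_j/\kappa_j\to0$, then \eqref{eq:J} holds as well.
\end{theorem}

\begin{proof}
Fix an achievable pair and its feedback. We work with \eqref{eq:velocity}. Let $X=(q,v)$ and $X'$ be solutions with deterministic initial states and a common input, and put $\Delta=(\Delta^q,\Delta^v)=X-X'$. By hypothesis,
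\begin{equation}\label{eq:hyp}
\|\Delta^q(t)\|_{L^2}\le Ce^{-\kappa t}|\Delta(0)|,\qquad\|\Delta(t)\|_{L^2}\le C\kappa|\Delta(0)| .
\end{equation}

\smallskip
\emph{Step 1: impulses.}
Let $\theta$ be a bounded stopping time and $b$ an $\mathcal F_\theta$-measurable vector. Keep a given input up to time $\theta$. Replace it by $jb$ on $(\theta,\theta+1/j]$, and by zero afterwards. We claim that the resulting solutions $X^j$ satisfy
\begin{equation}\label{eq:impulse}
X^j(\theta+1/j)\longrightarrow X(\theta)+\big(0,\Gamma(q(\theta))b\big)\quad\text{in probability as }j\to\infty.
\end{equation}
It suffices to work on an $\mathcal F_\theta$-measurable event on which $X(\theta)$ and $b$ are bounded. Consider
\[
Y(s)=X^j(\theta+s)-X(\theta)-\big(0,js\,\Gamma(q(\theta))b\big),\qquad0\le s\le1/j,
\]
stopped once $|Y|\ge1$. Before that time $X^j$ is bounded uniformly in $j$. So $q^j(\theta+s)-q(\theta)=O(1/j)$, and $j\big(\Gamma(q^j(\theta+s))-\Gamma(q(\theta))\big)b=O(1)$. The drift, diffusion and jump coefficients of the stopped process are thus bounded uniformly in $j$. Its supremum has second moment $O(1/j)$, which proves \eqref{eq:impulse}.

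Apply this with $\theta=0$, a deterministic $b$, and initial states $(q,0)$ and $(q',0)$. By \eqref{eq:hyp} and Fatou's lemma, $|(\Gamma(q)-\Gamma(q'))b|\le C\kappa|q-q'|$ for every $b$. Hence $\Gamma$ is constant.

\smallskip
\emph{Step 2: an estimate at stopping times.}
We claim that for each compact $Q\subset\R^n$ there is a constant $L_Q$ such that
\begin{equation}\label{eq:stopped}
\EE\big[|\Delta(\theta)|;\ \theta\le1,\ q(\theta)\in Q,\ |\Delta(\theta)|\le1\big]\le L_Q|\Delta(0)|
\end{equation}
for all stopping times $\theta$, all common inputs, and all deterministic initial states.

Let $\mathcal C$ be the set of points within distance $2$ of $Q\times\{0\}$. Start two solutions in $\mathcal C$ at a bounded stopping time, with zero input and initial difference $\Delta_0$. Stop them when one leaves the unit neighborhood of $\mathcal C$. The coefficients are bounded and Lipschitz on that neighborhood. By Doob's and Gronwall's inequalities, over a time $s\le2$ the maximal displacement of each solution has conditional second moment at most $cs$, and that of their difference at most $cs|\Delta_0|^2$. Chebyshev's inequality therefore provides an integer $I\ge1$ with the following property: with conditional probability at least $1/2$, the unstopped solutions remain at distance at least $|\Delta_0|/2$ for a time $2/I$.

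For $0\le l<I$, let $E_l$ be the part of the event in \eqref{eq:stopped} on which $l/I\le\theta\le(l+1)/I$. Apply Step 1 to both solutions at time $\theta\wedge1$, with the common vector $b=-\Gamma^{-1}v(\theta\wedge1)$. Put $\theta_j=(\theta\wedge1)+1/j$ for $j\ge I$. On $E_l$, the deterministic time $(l+2)/I$ lies in $[\theta_j,\theta_j+2/I]$. So \eqref{eq:hyp}, applied at that time to the modified input, gives
\[
C\kappa|\Delta(0)|\ge\tfrac14\,\EE\big[|\Delta^j(\theta_j)|;\ E_l,\ X^j(\theta_j)\in\mathcal C,\ X'^{\,j}(\theta_j)\in\mathcal C\big].
\]
On $E_l$, the two states at time $\theta_j$ converge in probability to $(q(\theta),0)$ and $(q(\theta),0)-\Delta(\theta)$. Both are interior points of $\mathcal C$. Fatou's lemma yields $\EE[|\Delta(\theta)|;E_l]\le4C\kappa|\Delta(0)|$. Summing over $l$ proves \eqref{eq:stopped}.

\smallskip
\emph{Step 3: holding the state near a point.}
A tilde will denote solutions of \eqref{eq:velocity} with the jump term deleted. If the input is adapted to $W$, these solutions are independent of $P$ and agree with the original ones before the first jump. There is no jump in $[0,1]$ with probability $e^{-\lambda}$. Consequently they do not explode on $[0,1]$, and there they satisfy \eqref{eq:hyp} with $\tilde C=Ce^{\lambda/2}$ in place of $C$.

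Given $X_*=(q_*,v_*)$ and $\delta>0$, we construct such an input for which the solution from $X_*$ satisfies
\begin{equation}\label{eq:hold}
\int_0^1\PP\big(|\tilde X(t)-X_*|>\delta\big)\df t\le\delta .
\end{equation}
Choose a smooth curve $\zeta$ on $[0,1]$ with $\zeta(0)=q_*$, $\dot\zeta(0)=v_*$ and $|\zeta-q_*|\le\delta/2$, such that $\dot\zeta=v_*$ outside a set of measure at most $\delta/2$. A smoothed sawtooth of short period has these properties. Put $Z=\tilde v-\dot\zeta$, and let $\vartheta$ be the first time at which $\|Z\|=\delta/2$. Use the input
\[
\hat\upsilon=\Gamma^{-1}\big(\ddot\zeta-f(\tilde X)-K(\tilde X)-jZ\big)
\]
until $\vartheta\wedge1$, and zero afterwards. Up to that time $|\tilde q-\zeta|\le\delta/2$, so $\tilde X$ stays in a compact set independent of $j$. In particular, the input is bounded for each $j$, and $\|S(\tilde X)\|_F^2\le c_0$ with $c_0$ independent of $j$. Since $\mathrm dZ=-jZ\df t+S\df W_t$ and $Z(0)=0$, It\^o's formula gives
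\[
\EE\|Z(\vartheta\wedge1)\|^4\le\max_{s\ge0}(6c_0s-4js^2)=\frac{9c_0^2}{4j}.
\]
For large $j$ we get $\PP(\vartheta\le1)\le\delta/2$, and \eqref{eq:hold} follows.

\smallskip
\emph{Step 4: testing the derivative of the jump map.}
Fix an index $i$ and a closed cube $Q$, and let $Q'$ be the closed unit neighborhood of $Q$. Let $X_*\in Q\times\R^n$ be a point at which $R_i$ is differentiable, with Jacobian $A=[A_1\ A_2]$ in the variables $(q,v)$. Let $L_*$ be a Lipschitz constant of $R_i$ on the ball of radius $2$ about $X_*$. Choose $r\in(0,1)$ such that $r(1+L_*)\le1$ and
\[
|R_i(X_*+y)-R_i(X_*)-Ay|\le|y|\qquad\text{for }|y|\le2r .
\]
Let $a\in\R^n$ with $|a|=1$, and let $0<\delta<r$. Start two solutions at $X_*$ and $X_*-(\delta a,0)$, and apply the input process of Step 3 to both. Define
\begin{align*}
\mathcal G_t&=\big\{|\tilde X(t)-X_*|\le\delta,\ |\tilde\Delta(t)|\le r\big\},\\
\Delta^+(t)&=\tilde\Delta(t)+\big(0,R_i(\tilde X(t))-R_i(\tilde X'(t))\big).
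\end{align*}
On $\mathcal G_t$ we have $\tilde q\in Q'$ and $|\Delta^+|\le1$, and the choice of $r$ gives
\[
|A\tilde\Delta|\le|\Delta^+|+2|\tilde\Delta|+2\delta .
\]
The first jump is of type $i$ and occurs in $\mathrm dt$ with probability $\lambda_ie^{-\lambda t}\df t$, independently of $W$. Applying \eqref{eq:stopped} at the first jump time gives
\[
\lambda_ie^{-\lambda}\int_0^1\EE\big[|\Delta^+(t)|;\mathcal G_t\big]\df t\le L_{Q'}\delta .
\]
On the complement of $\mathcal G_t$, we use \eqref{eq:hold} and the inequalities of Chebyshev and Cauchy--Schwarz:
\[
\int_0^1\EE\big[|A\tilde\Delta(t)|;\mathcal G_t^c\big]\df t\le|A|\,\tilde C\kappa\delta\,\big(\delta+(\tilde C\kappa\delta/r)^2\big)^{1/2}.
\]
Fix $\delta$ so small that the right side is at most $\delta$, and put $\psi(t)=\delta^{-1}\EE\tilde\Delta^q(t)$. Then $\dot\psi=\delta^{-1}\EE\tilde\Delta^v$, and the preceding bounds give
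\begin{equation}\label{eq:psi}
\psi(0)=a,\quad|\psi(t)|\le\tilde Ce^{-\kappa t},\quad|\dot\psi|\le\tilde C\kappa,\quad\int_0^1|A_1\psi+A_2\dot\psi|\df t\le L' .
\end{equation}
Here $L'=e^\lambda L_{Q'}/\lambda_i+2\tilde C\kappa+3$ depends on neither $X_*$ nor $a$.

\smallskip
\emph{Step 5: comparing two rates.}
By \eqref{eq:psi},
\[
\Big|A_1\int_0^t\psi\df s+A_2\big(\psi(t)-a\big)\Big|\le L'\qquad\text{for }0\le t\le1 .
\]
At $t=1/(\tilde C\kappa)$ we have $|\int_0^t\psi\df s-ta|\le t/2$ and $|\psi(t)-a|\le1$. At $t=1$, both $|\int_0^1\psi\df s|$ and $|\psi(1)|$ are at most $\tilde C/\kappa$. Taking the supremum over $a$ in each case gives
\begin{equation}\label{eq:two}
|A_1|\le2\tilde C\kappa\,(L'+|A_2|),\qquad|A_2|\le L'+\frac{\tilde C}{\kappa}\big(|A_1|+|A_2|\big).
\end{equation}
The matrix $A$ does not depend on the feedback. Use the first inequality for one achievable pair. It gives $|A_1|+|A_2|\le c_1(1+|A_2|)$, with $c_1$ independent of $X_*$. Then use the second for an achievable pair with $c_1\tilde C/\kappa\le1/2$. It follows that $|A|$ is bounded independently of $X_*\in Q\times\R^n$.

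By Rademacher's theorem, the locally Lipschitz map $R_i$ has an essentially bounded derivative on the convex set $Q\times\R^n$. It is therefore Lipschitz there, which is \eqref{eq:J}.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:converse} together give the announced characterization.

\begin{corollary}\label{cor:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The matrix $\Gamma$ is constant and \eqref{eq:J} holds.
\item[(ii)] For all $m\ge3$, $\kappa\ge1$ and $\gamma>0$, some feedback \eqref{eq:feedback} yields the $(75,\kappa,\gamma)$-estimate for $\dd_\kappa$ on $\UU_\infty$, in every moment $k\in[1,m]$.
\item[(iii)] There are achievable pairs $(C,\kappa)$ with $C/\kappa$ arbitrarily small.
\end{enumerate}
\end{corollary}

\begin{remark}
The converse concerns static feedback and the metrics $\dd_\kappa$. We do not claim that \eqref{eq:J} is necessary for a single decay rate, or that (i) is necessary for the weaker property \eqref{eq:iss} in an arbitrary metric.
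\end{remark}

\section{Case Study}\label{sec:case}

We return to the spring pendulum under a vibrating ceiling studied in \cite{JZ}. Let $m_0$ be the mass, $l$ the static length, $\varrho>0$ the actual length, and $\phi\in\R$ the angle. In the coordinates $(\varrho-l,\phi)$, the input matrix is $I_2$, the inertia matrix is $\diag(m_0,m_0\varrho^2)$, and
\[
\sigma=m_0\begin{bmatrix}-\sin\phi&\cos\phi\\-\varrho\cos\phi&-\varrho\sin\phi\end{bmatrix},\qquad\rho=\begin{bmatrix}\varrho-l\\ \phi\end{bmatrix}.
\]
The inertia is not constant, so the global Lipschitz assumption in Remark \ref{rem:constant} fails. The inertia is also singular at $\varrho=0$.

We use instead the coordinates $q=(\log(\varrho/l),\phi)$, which range over $\R^2$. The first momentum is then multiplied by $\varrho$. The system takes the form \eqref{eq:ham} with a smooth $\eta$, with $M=m_0\varrho^2I_2$ and $G=\diag(\varrho,1)$, and with
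\[
S=\frac1\varrho\begin{bmatrix}-\sin q_2&\cos q_2\\-\cos q_2&-\sin q_2\end{bmatrix},\qquad R=\frac1{m_0\varrho^2}\begin{bmatrix}\varrho(\varrho-l)\\q_2\end{bmatrix},\qquad\varrho=le^{q_1}.
\]
Both noise coefficients grow exponentially as $q_1\to-\infty$. Since $R$ does not depend on $v$, condition \eqref{eq:J} nevertheless holds. Given $m,\kappa,\gamma$, Theorem \ref{thm:main}(b) shows that for every sufficiently large gain the law
\[
\upsilon=m_0\diag(\varrho,\varrho^2)\big(-3\kappa B(x)+\hat\upsilon\big)
\]
yields the $(75,\kappa,\gamma)$-estimate for all inputs and all $k\in[1,m]$. Forward completeness also shows that, almost surely, the pendulum never reaches $\varrho=0$.

Suppose instead that $\hat\upsilon$ is added directly to the actuator signal. Then $\Gamma=M^{-1}G$, which is not constant. Theorem \ref{thm:main}(a) still gives the estimate under any prescribed bound on $\hat\upsilon$. By Theorem \ref{thm:converse}, no feedback \eqref{eq:feedback} gives it for unrestricted $\hat\upsilon$.

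These conclusions persist, with a larger gain, if a fluctuating drag $\|v\|v\df W'_t$ is added to the velocity equation, where $W'$ is a further independent Brownian motion. If the same coefficient $\|v\|v$ multiplies a further Poisson process, then \eqref{eq:J} fails. Case (a) still applies, but statement (ii) of Corollary \ref{cor:iff} is false, even for an acceleration input.

\section{Conclusion}

Static state feedback makes every fully actuated stochastic Hamiltonian system \eqref{eq:ham} with locally Lipschitz data incrementally input-to-state stable for external inputs of a prescribed size. The moment order, the decay rate and the input gain can all be assigned. For unrestricted additive inputs, the same estimate is achievable at every rate exactly when the input matrix of the velocity equation is constant and the jumps satisfy \eqref{eq:J}. In neither case does the growth of the diffusion term create an obstruction.

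\end{document}
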